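# A short proof of the asymptotic optimality of multicenter configurations for simple kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ agents in a convex polytope that sample, with or without noise, a random field with known mean and a decreasing isotropic covariance $C$. Replace $C$ by $C^k$ and let $k\to\infty$. According to Graham and Cortés, optimal disk coverings then asymptotically minimize the maximum prediction error, and optimal sphere packings asymptotically minimize the generalized prediction variance. We give a short proof. Its main step is an induction on Pascal's rule, which bounds the kriging error in terms of the distance to the nearest agent. The bound holds for all configurations at once, coincident or not, and needs no regularity of $C$. We obtain optimality in relative error, optimality in absolute error when the variances stay bounded, and a uniform comparison with all configurations that miss the optimal radius by a fixed amount. Two examples show that the comparisons between tied optimizers asserted in the original proofs can fail.

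## I. Introduction

*Problem statement:* A sensor network that reconstructs a spatial field by kriging should place its agents so that the reconstruction is as certain as possible. When distinct locations are nearly independent, this statistical problem reduces to a geometric one: covering the domain with equal balls, or packing equal balls into it. This paper seeks an elementary proof of that reduction.

*Literature review:* The reduction originates with Johnson, Moore, and Ylvisaker [1]; see [2] for a survey. Recent work on finite design spaces includes [3], [4]. Graham and Cortés [5, Theorems IV.4 and IV.6] treat continuous domains and noisy measurements. Their proof for the maximum prediction error bounds the eigenvalues of the inverse covariance matrix, which does not exist when noiseless agents coincide. It therefore relies on a partitioned-inverse formula, an appendix on continuity that assumes a differentiable covariance with nonzero slope at the origin, and a proposition excluding coincident minima. A further proposition counts nearest agents.

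Several ingredients below are borrowed. Representing entrywise powers of a Gram matrix by tensor powers is the standard proof of the Schur product theorem. Our recursion is a linear-algebra version of an idea from quantum state discrimination, where several copies of a state are used to rule out candidates one at a time; see [6], [7] for that setting. The nonexpansiveness of reflection in a convex set is classical [8, Chapter 4]. The determinant expansion is the one used in [1], [5].

*Statement of contributions:* We prove the theorem on the maximum prediction error from a single lemma, which replaces all the auxiliary results just listed. No matrix is inverted, and neither coincident agents nor noiseless sensors require a separate case. The resulting bounds are explicit and uniform, so competing configurations may vary with $k$. For the generalized prediction variance, we keep the expansion of [5], make the comparison uniform, and give a short proof of the geometric fact on which it rests. We also give counterexamples to the two assertions about ties made inside the proofs in [5], and we correct the one on the generalized prediction variance.

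*Organization:* Sections II and III fix the notation and the problem. Section IV contains the complete proofs. Section V presents the examples, on which the proofs do not depend, and Section VI concludes.

## II. Preliminaries

Throughout, $\mathcal D\subset\mathbb R^d$ is a convex polytope with nonempty interior. A *configuration* is a tuple $P=(p_1,\dots,p_n)\in\mathcal D^n$, with repetitions allowed. We write $\mathrm d(s,P)=\min_i\|s-p_i\|$. For vectors of a Euclidean space, tensor powers satisfy $\langle u^{\otimes k},v^{\otimes k}\rangle=\langle u,v\rangle^k$, and $u^{\otimes0}$ is the scalar $1$. We use the convention $0^0=1$.

### A. Multi-center problems

The covering and packing radii of $P$ are

$$\mathcal H_{\rm DC}(P)=\max_{s\in\mathcal D}\mathrm d(s,P),\qquad 
\mathcal H_{\rm SP}(P)=\min\Big\{\min_{i\ne j}\tfrac12\|p_i-p_j\|,\ \min_i\mathrm d(p_i,\partial\mathcal D)\Big\}.$$

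The *multi-circumcenter problem* is to minimize $\mathcal H_{\rm DC}$, and the *multi-incenter problem* is to maximize $\mathcal H_{\rm SP}$. Both functions are continuous on the compact set $\mathcal D^n$, and both optimal values are positive. The relation of the optimizers to circumcenter and incenter Voronoi configurations is studied in [9] and is not needed here.

### B. Simple kriging

Let $C(p,q)=g(\|p-q\|)$ be a positive semidefinite kernel on $\mathbb R^d$. We assume that $g\ge0$, that $g(0)>0$, and that $g$ is *decreasing*, by which we mean nonincreasing, and strictly decreasing where it is positive. Put $\rho=g/g(0)$, so that $\rho(t)<1$ for $t>0$.

The field has known mean and covariance $C^k$, $k\in\mathbb N$. The measurements carry independent errors of variance $\tau_k^2\ge0$. Set

$$\nu_k=g(0)^k+\tau_k^2,\qquad \Sigma=\Sigma^{(k)}(P)=[C(p_i,p_j)^k]_{i,j}+\tau_k^2I,\qquad c=\big(C(s,p_i)^k\big)_i .$$

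The sequence $\tau_k$ is arbitrary. This covers a fixed noise level $\tau$, and also the convention in which the noisy diagonal is itself raised to the power $k$.

The simple kriging error at $s$ is the least mean-squared error of a linear predictor:

$$\sigma_k^2(s;P)=g(0)^k-\max_{a\in\mathbb R^n}\{2a^Tc-a^T\Sigma a\}.\tag{1}$$

If $\Sigma$ is invertible, the maximum is $c^T\Sigma^{-1}c$. If $\tau_k=0$, repeating a location does not change (1). Thus (1) agrees with the definition in [5], including its extension to coincident configurations.

## III. Problem statement

For each $p\in\mathcal D$, choose a nearest boundary point $\pi(p)$, and let $\gamma(p)=2\pi(p)-p$ be the mirror image of $p$. Write $X(P)=(p_1,\dots,p_n,\gamma(p_1),\dots,\gamma(p_n))$. The *maximum prediction error* and the *generalized prediction variance* are

$$\mathcal M^{(k)}(P)=\sup_{s\in\mathcal D}\sigma_k^2(s;P),\qquad \mathcal B^{(k)}(P)=-\det\Sigma^{(k)}(X(P)).$$

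The theorems of [5] say that the values of these functions at the multi-center optimizers approach a global minimum as $k\to\infty$. This is part (i) of each theorem below.

Convergence of values alone says little about where to put the agents, since many configurations have asymptotically the same value. The proofs in [5] accordingly compare configurations through the deviation from the independent case. We measure this deviation by

$$L^{(k)}(P)=g(0)^k-\mathcal M^{(k)}(P),\qquad \Delta^{(k)}(P)=1+\nu_k^{-2n}\mathcal B^{(k)}(P).$$

A good configuration has large $L^{(k)}$ and small $\Delta^{(k)}$. Part (ii) of each theorem gives this finer comparison, uniformly in the competitor.

## IV. Optimal configurations under near independence

### A. Optimal coverings and the maximum prediction error

We begin with the lemma that carries the argument.

**Lemma IV.1 (Projection of a tensor power)** *Let $u,v_1,\dots,v_n$ be unit vectors with $|\langle u,v_i\rangle|\le r$ for all $i$. For $k\ge n-1$, the orthogonal projection of $u^{\otimes k}$ onto the span of $v_1^{\otimes k},\dots,v_n^{\otimes k}$ has squared norm at most $\binom{k}{n-1}r^{2(k-n+1)}$.*

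*Proof:* Let $x_{j,m}$ be the squared norm of the projection of $u^{\otimes j}$ onto the span of $v_1^{\otimes j},\dots,v_m^{\otimes j}$. The squared distance to that span is $1-x_{j,m}$, and $x_{j,0}=0$.

For $j,m\ge1$, write $u=\alpha v_m+\beta w$, where $w$ is a unit vector orthogonal to $v_m$ (enlarge the space if necessary). Given $T=u^{\otimes j}-\sum_{i\le m}a_iv_i^{\otimes j}$, contract its first factor with $v_m$ and with $w$. The results are

$$\alpha\,u^{\otimes(j-1)}-\sum_{i\le m}a_i\langle v_m,v_i\rangle v_i^{\otimes(j-1)}
\quad\text{and}\quad
\beta\,u^{\otimes(j-1)}-\sum_{i\le m-1}a_i\langle w,v_i\rangle v_i^{\otimes(j-1)} .$$

The term $i=m$ has dropped out of the second sum. Since $v_m$ and $w$ are orthonormal, the squared norms of these two tensors add up to at most $\|T\|^2$. Hence

$$\|T\|^2\ge\alpha^2(1-x_{j-1,m})+\beta^2(1-x_{j-1,m-1}).$$

Minimizing over $a$, and using $\alpha^2+\beta^2=1$ and $|\alpha|\le r$, we get

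$$x_{j,m}\le r^2x_{j-1,m}+x_{j-1,m-1}.$$

By Pascal's rule, $\binom{j}{m-1}r^{2(j-m+1)}$ satisfies this recursion with equality for $j\ge m\ge1$. It equals $1$ when $j=m-1$ and $0$ when $m=0$. Induction on $j$ finishes the proof. ■

**Proposition IV.2 (The nearest agent controls the error)** *Let $k\ge n$, $s\in\mathcal D$, and $P\in\mathcal D^n$. With $r=\rho(\mathrm d(s,P))$ and $\omega_k=g(0)^{2k}/\nu_k$,*

$$\omega_k\,r^{2k}\ \le\ g(0)^k-\sigma_k^2(s;P)\ \le\ \omega_k\binom{k}{n-1}r^{2(k-n+1)}.\tag{2}$$

*Proof:* Restricting $a$ in (1) to the coordinate of a nearest agent gives the lower bound.

For the upper bound, write the correlation matrix of $s,p_1,\dots,p_n$ under $C$ as the Gram matrix of unit vectors $u,v_1,\dots,v_n$. Put $b=(\langle u,v_i\rangle^k)_i$, $R=[\langle v_i,v_j\rangle^k]_{i,j}$, and $K=\binom{k}{n-1}r^{2(k-n+1)}$. Lemma IV.1 and the Cauchy–Schwarz inequality give

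$$(a^Tb)^2=\Big\langle u^{\otimes k},\sum_ia_iv_i^{\otimes k}\Big\rangle^2\le K\,a^TRa,\qquad (a^Tb)^2\le nr^{2k}\,a^Ta\le K\,a^Ta,$$

where the last step uses $\binom{k}{n-1}\ge n$. Add these inequalities with weights $g(0)^k$ and $\tau_k^2$. Since $c=g(0)^kb$ and $\Sigma=g(0)^kR+\tau_k^2I$, the result is $(a^Tc)^2\le\omega_kK\,a^T\Sigma a$. Therefore $2a^Tc\le\omega_kK+a^T\Sigma a$, and (1) yields the claim. ■

The first main theorem now follows.

**Theorem IV.3 (Optimal coverings minimize $\mathcal M$)** *Let $P_{\rm mcc}$ be any global minimizer of $\mathcal H_{\rm DC}$, and let $h=\mathcal H_{\rm DC}(P_{\rm mcc})$. As $k\to\infty$, the following hold.*

*(i) $\mathcal M^{(k)}(P_{\rm mcc})/\inf_P\mathcal M^{(k)}(P)\to1$. If $g(0)\le1$, also $\mathcal M^{(k)}(P_{\rm mcc})-\inf_P\mathcal M^{(k)}(P)\to0$.*

*(ii) If $g(h)>0$, then for every $\delta>0$,*
$$L^{(k)}(P)/L^{(k)}(P_{\rm mcc})\to0\quad\text{uniformly over all $P$ with }\mathcal H_{\rm DC}(P)\ge h+\delta.$$
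*If $g(h)=0$, then $P_{\rm mcc}$ minimizes $\mathcal M^{(k)}$ exactly for all $k\ge n$.*

*Proof:* Both bounds in (2) are smallest at a point of $\mathcal D$ farthest from $P$. Thus, for all $P$ and $k\ge n$,

$$\omega_k\,\rho(\mathcal H_{\rm DC}(P))^{2k}\le L^{(k)}(P)\le\omega_k\binom{k}{n-1}\rho(\mathcal H_{\rm DC}(P))^{2(k-n+1)}.\tag{3}$$

Let $\varepsilon_k=\binom{k}{n-1}\rho(h)^{2(k-n+1)}$, which tends to $0$ because $\rho(h)<1$. Since $\omega_k\le g(0)^k$ and $\mathcal H_{\rm DC}(P)\ge h$, every value of $\mathcal M^{(k)}$ lies between $g(0)^k(1-\varepsilon_k)$ and $g(0)^k$. This proves (i), and also the case $g(h)=0$, where $\varepsilon_k=0$.

If $g(h)>0$, then $\rho(h+\delta)<\rho(h)$. By (3), the ratio in (ii) is at most

$$\binom{k}{n-1}\frac{\rho(h+\delta)^{2(k-n+1)}}{\rho(h)^{2k}}\longrightarrow0 .\qquad ■$$

In particular, suppose $g(h)>0$, and let $P_k$ satisfy $\mathcal M^{(k)}(P_k)\le\mathcal M^{(k)}(P_{\rm mcc})$, as exact minimizers of $\mathcal M^{(k)}$ do. Then $\mathcal H_{\rm DC}(P_k)\to h$, so every accumulation point of $(P_k)$ solves the multi-circumcenter problem.

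### B. Optimal packings and the generalized prediction variance

Here the only geometric input is the following fact.

**Lemma IV.4 (Closest pair)** *The least distance between two entries of $X(P)$ is $2\mathcal H_{\rm SP}(P)$.*

*Proof:* Let $\Pi$ be the nearest-point projection onto $\mathcal D$, and let $F(x)=2\Pi x-x$. The inequality $\langle x-\Pi x,z-\Pi x\rangle\le0$ for $z\in\mathcal D$ gives

$$\|x-y\|^2-\|F(x)-F(y)\|^2=4\big\langle\Pi x-\Pi y,\ (x-\Pi x)-(y-\Pi y)\big\rangle\ge0 .$$

For an interior point $p$, a supporting hyperplane of $\mathcal D$ at $\pi(p)$ is tangent to the largest ball in $\mathcal D$ centered at $p$. Hence $\Pi\gamma(p)=\pi(p)$, which also holds trivially for boundary points. It follows that $F(\gamma(p))=F(p)=p$.

So for $i\neq j$, each of $p_i,\gamma(p_i)$ is at distance at least $\|p_i-p_j\|$ from each of $p_j,\gamma(p_j)$. The remaining distances are $\|p_i-\gamma(p_i)\|=2\,\mathrm d(p_i,\partial\mathcal D)$. ■

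Define the *index* $\widetilde N(P)$ as the number of unordered pairs of entries of $X(P)$ at this least distance.

**Theorem IV.5 (Optimal packings minimize $\mathcal B$)** *Let $P_{\rm mic}$ be any global maximizer of $\mathcal H_{\rm SP}$, and let $h=\mathcal H_{\rm SP}(P_{\rm mic})$. As $k\to\infty$, the following hold.*

*(i) $\mathcal B^{(k)}(P_{\rm mic})/\inf_P\mathcal B^{(k)}(P)\to1$. If $\nu_k$ is bounded, as it is for $g(0)\le1$ and fixed noise, also $\mathcal B^{(k)}(P_{\rm mic})-\inf_P\mathcal B^{(k)}(P)\to0$.*

*(ii) If $g(2h)>0$, then for every $\delta\in\,]0,h]$,*
$$\Delta^{(k)}(P_{\rm mic})/\Delta^{(k)}(P)\to0\quad\text{uniformly over all $P$ with }\mathcal H_{\rm SP}(P)\le h-\delta.$$
*If $g(2h)=0$, then $P_{\rm mic}$ minimizes $\mathcal B^{(k)}$ exactly for all $k$.*

*(iii) If $g(2h)>0$ and $P$ is another global maximizer, then $\Delta^{(k)}(P_{\rm mic})/\Delta^{(k)}(P)\to\widetilde N(P_{\rm mic})/\widetilde N(P)$. This limit is at most $1$ when $P_{\rm mic}$ has the lowest index.*

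*Proof:* The matrix $A=\Sigma^{(k)}(X(P))/\nu_k$ is a Gram matrix of $2n$ unit vectors, and $\Delta^{(k)}(P)=1-\det A$. Its entries are nonnegative. By Lemma IV.4, its largest off-diagonal entry is

$$\eta=\frac{g(0)^k}{\nu_k}\,\rho(2\mathcal H_{\rm SP}(P))^k\le1 .$$

The determinant is the product of the squared distances from each vector to the span of its predecessors. Listing a closest pair first gives $\det A\le1-\eta^2$. In the Leibniz formula, every permutation other than the identity contributes at least two off-diagonal factors. Therefore

$$\eta^2\le\Delta^{(k)}(P)\le(2n)!\,\eta^2.\tag{4}$$

Thus $\Delta^{(k)}\ge0$ everywhere, while $\Delta^{(k)}(P_{\rm mic})\le(2n)!\,\rho(2h)^{2k}\to0$. Since $\mathcal B^{(k)}=-\nu_k^{2n}(1-\Delta^{(k)})$, this proves (i) and the case $g(2h)=0$.

If $g(2h)>0$, then (4) bounds the ratio in (ii) by $(2n)!\,\big(\rho(2h)/\rho(2h-2\delta)\big)^{2k}$, which tends to $0$.

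Finally, only transpositions contribute exactly two off-diagonal factors. For a fixed global maximizer $P$, this gives

$$\Delta^{(k)}(P)=\sum_{i<j}A_{ij}^2+O(\eta^3)=\big(\widetilde N(P)+o(1)\big)\eta^2 .$$

All global maximizers have the same $\eta$, and (iii) follows. ■

The local statements [5, Corollaries IV.5 and IV.7] require no further work.

**Corollary IV.6 (Local optimizers)** *Theorems IV.3 and IV.5 hold for a local minimizer of $\mathcal H_{\rm DC}$ and a local maximizer of $\mathcal H_{\rm SP}$, respectively, when all competitors and infima are restricted to a neighborhood on which that configuration is optimal.*

*Proof:* The bounds (3) and (4) hold for every configuration, so we only need $h>0$. The function $\mathcal H_{\rm DC}$ is positive everywhere. The function $\mathcal H_{\rm SP}$ is positive on a dense set, and hence at each local maximizer. ■

## V. Examples

The proofs in [5] also assert two comparisons between tied optimizers:

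- $L^{(k)}(P')/L^{(k)}(P)\le1+o(1)$ for any two global minimizers $P,P'$ of $\mathcal H_{\rm DC}$.
- $\Delta^{(k)}(P)/\Delta^{(k)}(P')\le1+o(1)$ for global maximizers $P,P'$ of $\mathcal H_{\rm SP}$, whenever $P$ has the lowest index. The index in [5] counts only agent–agent and agent–boundary contacts.

We show that both can fail, and that the absolute-error statements above need a restriction on the variance. We take $d=2$, $\tau_k=0$, and $g(t)=\lambda e^{-t}$ with $\lambda>0$, which satisfy the hypotheses of [5].

### A. Tied coverings

Let $e(\theta)=(\cos\theta,\sin\theta)$ and $h=\sqrt3/2$. Let $Q$ be the regular dodecagon tangent to the unit circle at the points $e(30^\circ j)$, and let $\mathcal D$ be the convex hull of $Q$ and $z=(1,h)$. With $n=3$, consider

$$P=\tfrac12\big(e(60^\circ),e(180^\circ),e(300^\circ)\big),\qquad P'=\tfrac12\big(e(30^\circ),e(150^\circ),e(270^\circ)\big).$$

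A disk of radius less than $h$ covers less than a third of the unit circle, so $\mathcal H_{\rm DC}\ge h$ everywhere.

The Voronoi cells of $P$ are bounded by the rays at $0^\circ,120^\circ,240^\circ$, and those of $P'$ by the rays at $90^\circ,210^\circ,330^\circ$. For these six angles $\langle z,e(\theta)\rangle\le1$, so each ray leaves $\mathcal D$ at $e(\theta)$. The possible vertices of a cell, with their squared distances to its agent, are as follows.

| Vertex | Squared distance |
|---|---|
| the origin | $1/4$ |
| the two points $e(\theta)$ on the bounding rays | $3/4$ |
| a vertex of $Q$ | at most $\sec^215^\circ-\sec15^\circ\cos45^\circ+1/4<0.6$ |
| $z$ | $3/4$ for $P$, and $2-3\sqrt3/4<3/4$ for $P'$ |

Hence $P$ and $P'$ are both global minimizers, with value $h$.

For a fixed configuration of distinct points, $\lambda^{-k}\Sigma\to I$. Therefore

$$L^{(k)}=(1+o(1))\,\lambda^k\min_{s\in\mathcal D}\sum_ie^{-2k\|s-p_i\|}.$$

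The point $z$ has a unique nearest agent in $P$, at distance $h$. This gives $L^{(k)}(P)=(1+o(1))\lambda^ke^{-2kh}$.

For $P'$, let $t$ be the distance from $s$ to the set $E=\{e(90^\circ),e(210^\circ),e(330^\circ)\}$. Each cell is a polygon in the disk of radius $h$ about its agent. It meets the boundary circle only at two vertices in $E$, where its edges are transversal to the circle. By compactness, there is $\mu>0$ with $\mathrm d(s,P')\le h-\mu t$ on $\mathcal D$. Each point of $E$ is at distance $h$ from two agents, so a second agent lies within $h+t$ of $s$. Consequently,

$$\sum_ie^{-2k\|s-p_i'\|}\ge e^{-2kh}\big(e^{2k\mu t}+e^{-2kt}\big)\ge\kappa\,e^{-2kh},\qquad\kappa=\min_{x\ge0}(e^{\mu x}+e^{-x})>1 .$$

Thus $\liminf_k L^{(k)}(P')/L^{(k)}(P)\ge\kappa>1$. If $\lambda>e^{2h}$, we also get $\mathcal M^{(k)}(P)-\mathcal M^{(k)}(P')\to\infty$.

### B. Tied packings

Let $\mathcal D$ be an equilateral triangle, and let $n=2$. The points at distance at least $h$ from its boundary form a smaller equilateral triangle. The optimal $h$ is the one for which this triangle has side $2h$, and the maximizers of $\mathcal H_{\rm SP}$ are the pairs of its vertices $q_1,q_2,q_3$. These maximizers are congruent, so all of them have the lowest index in the sense of [5].

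Each $q_i$ has two nearest sides. Let $\gamma$ reflect $q_1$ and $q_2$ in the side parallel to $q_1q_2$, and reflect $q_3$ in the side parallel to $q_1q_3$. The entries of $X(q_1,q_2)$ form a square, so $\widetilde N(q_1,q_2)=4$. On the other hand, $\widetilde N(q_1,q_3)=3$, because the two mirror images are then more than $2h$ apart.

By Theorem IV.5(iii), $\Delta^{(k)}(q_1,q_2)/\Delta^{(k)}(q_1,q_3)\to4/3$. The index must therefore count pairs of mirror images as well. Moreover,

$$\mathcal B^{(k)}(q_1,q_2)-\mathcal B^{(k)}(q_1,q_3)=(1+o(1))\lambda^{4k}e^{-4kh},$$

which diverges if $\lambda>e^h$.

## VI. Conclusions

For simple kriging with a decreasing isotropic covariance $C^k$, the variance removed by $n$ agents at a point is at least what the nearest agent removes alone. For fixed $n$ and positive correlation with that agent, it is at most that amount times a factor polynomial in $k$. This estimate follows from one recursion and gives the asymptotic optimality of optimal coverings directly. For optimal packings, the Leibniz formula plays the same role. Future work could seek a geometric rule that ranks tied coverings, as $\widetilde N$ ranks tied packings.
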